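# Neighbor Systems without Betweenness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartvigsen characterized neighbor systems by a cone condition that includes a betweenness requirement, and proposed this condition as the route to more general structures. For linear optimization over a system of dimension $n$ and size $L$, his greedy algorithm uses $O(n^2L)$ membership queries in general, and $O(n^2\log 2L)$ when steps have bounded length. Deleting betweenness gives the largest class on which neighborhood search is correct for every linear objective. We call its members *exact systems*.

We show that the first bound extends to exact systems and the second does not. With steps of $\ell_1$-length at most 2, the randomized query complexity is $\Theta(n^2L)$ for $1\le L\le 2^{n/1000}$. Even when the only steps are $\pm e_i$ and $e_i-e_j$, at least $L/(6n^3)-2$ queries are needed for $L\le n^{(1-\varepsilon)n}$, where $\varepsilon>0$ is fixed and $n$ is large. This range is essentially best possible, because $O(n)^n\log 2L$ queries always suffice for bounded steps. For systems given by circuits, with steps of length at most 2, the problem is polynomially equivalent to general local search with a unique local optimum.

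## § 1. Introduction

This paper asks how far the class of neighbor systems can be enlarged before efficient optimization is lost. Throughout, a finite set $\mathcal F\subseteq\mathbf Z^n$ is given by a membership oracle and one feasible vector. Each component varies by at most $L$ over $\mathcal F$, and a linear function is to be maximized. We first recall the results that lead to the question.

**Jump systems.** These sets, due to Bouchet and Cunningham [3], generalize matroids and integral polymatroids and may have small holes. Shioura and Tanaka [15] showed how to optimize over them with $O(n^2\log 2L)$ queries.

**Neighbor systems.** Hartvigsen [6] allowed larger holes. His greedy algorithm uses $O(n^2L)$ queries in general, and $O(kn^2\log 2L)$ queries if steps have length at most $k$ [6, Propositions 6.1 and 7.2]. Its validity rests on a characterization [6, Theorem 5.1]: for all feasible $x$ and $y$, the vector $y-x$ lies in the cone of steps from $x$ to those neighbors that are *between* $x$ and $y$. Section 8 of [6] takes this property as the definition of further generalizations. Shioura [14] later proved that every neighbor system has the neighborhood structure of a jump system, and that its convex hull is a bisubmodular polyhedron.

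**Exact neighborhoods.** A neighborhood is called exact if every local optimum is global [11]. For sets of $\{0,1\}$-vectors, an efficiently searchable neighborhood that is exact for all linear objectives yields a polynomial algorithm. This is a theorem of Schulz, Weismantel and Ziegler [13] and of Grötschel and Lovász [5]. Extensions to general integer programs, based on other oracles, appear in [10] and [12].

If betweenness is deleted from Hartvigsen's characterization, what remains says precisely that the neighborhood is exact for all linear objectives. No larger class can be solved by searching these neighborhoods. For $\{0,1\}$-vectors the deletion changes nothing, so one might hope that it is harmless in general. We prove the following about the resulting *exact systems*.

1. The bound $O(n^2L)$ survives. So does the fact that an optimum can be found from the signs of the weights and the order of their absolute values (Proposition 4.1).
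2. With steps of length at most 2 and membership given by a circuit, optimization is polynomially equivalent to arbitrary local search with a unique local optimum (Theorem 5.1).
3. With the same steps and $1\le L\le2^{n/1000}$, every randomized algorithm needs $\Omega(n^2L)$ queries (Theorem 6.1). Thus Hartvigsen's general bound becomes optimal for the very steps that define jump systems.
4. If only the polymatroid steps $\pm e_i$ and $e_i-e_j$ are allowed, a lower bound linear in $L$, up to a polynomial in $n$, holds until $L=n^{(1-o(1))n}$ (Theorem 7.1). For bounded steps, no such bound holds beyond $L=n^{(1+o(1))n}$ (Theorem 8.1).

The convex hulls in our main constructions are boxes, so the difficulty comes entirely from the holes.

The closest earlier lower bounds we know are those for local search, beginning with Aldous [1], from whom we take the idea of hiding a random walk. There, only one objective has to be free of false local optima. Here all linear objectives must be, so the steps at every feasible vector inside the hull must positively span $\mathbf R^n$. Our constructions meet this requirement while keeping the feasible vectors sparse and unpredictable. For convex bodies, where there are no holes, Vempala [16] recently proved a membership lower bound that is nearly quadratic in the dimension.

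Section 2 gives the definitions, and Section 3 gives examples, including our two constructions. The upper bound $O(n^2L)$ is proved in Section 4, and Section 5 treats systems given by circuits. The lower bounds are proved in Sections 6 and 7. Section 8 shows where linear growth in $L$ must stop.

## § 2. Definitions

Let $E=\{1,\dots,n\}$, and let $\mathcal F\subseteq\mathbf Z^E$ be finite and nonempty. Its *size* is the largest difference between two values of one component. We write $\|\cdot\|$ for the $\ell_1$-norm, and logarithms are to base 2. A *unit vector* is one of the vectors $\pm e_i$. A *box* is a product of integer intervals, and the endpoints of these intervals are its *walls*.

We use the terminology of [6]. A *direction* is a $\{0,\pm1\}$-vector $d$ with $\|d\|\in\{1,2\}$. The *neighbor* of $x\in\mathcal F$ in direction $d$ is the first of $x+d,x+2d,\dots$ that belongs to $\mathcal F$, if there is one. A *neighbor function* $N$ selects a set $N(\mathcal F,x)$ of neighbors. We need three such functions:

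- $N^a$ selects all neighbors.
- $N_k$ selects the neighbors $z$ with $\|z-x\|\le k$.
- $N^\natural$ selects the feasible vectors of the form $x\pm e_i$ or $x+e_i-e_j$.

Let $T(x)$ be the cone generated by $\{z-x:z\in N(\mathcal F,x)\}$.

**Definition 2.1.** $\mathcal F$ is an *$N$-exact system* if $y-x\in T(x)$ for all $x,y\in\mathcal F$.

By Farkas' lemma, this holds if and only if, for every $w\in\mathbf R^E$, each $x\in\mathcal F$ that does not maximize $w$ has a neighbor $z\in N(\mathcal F,x)$ with $wz>wx$. For $k\ge2$ we have

$$N^\natural\text{-exact}\ \Rightarrow\ N_2\text{-exact}\ \Rightarrow\ N_k\text{-exact}\ \Rightarrow\ N^a\text{-exact}.$$

By [6, Theorem 5.1], $\mathcal F$ is an *$N$-neighbor system* if and only if $y-x$ can always be generated using only neighbors in the smallest box containing $x$ and $y$. The $N_2$-neighbor systems are the jump systems, and $N^\natural$ is the function used in [6] for matroids and polymatroids.

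An algorithm receives $n$, an integer upper bound $L\ge1$ on the size, a vector $x_0\in\mathcal F$, and an objective $w$. It may query any integral vector. Let $Q_N(n,L)$ be the least worst-case number of queries of a randomized algorithm that finds an optimum, with probability at least $2/3$, on every such $N$-exact instance.

In our lower bounds, $x_0=0$ and $w=(1,\dots,1)$. By averaging over the coin tosses, it is enough to prove them for deterministic algorithms on a random instance.

## § 3. Examples of Exact Systems

**Cases in which betweenness is automatic.** If $\mathcal F$ is $N_1$-exact and $y_i>x_i$, then $x+e_i\in\mathcal F$, and symmetrically if $y_i<x_i$. Hence $N_1$-exact systems are $N_1$-neighbor systems.

Now let $\mathcal F\subseteq\{0,1\}^E$. All steps from $x$ change a given component with the same sign. So a positive combination of steps equal to $y-x$ uses only neighbors between $x$ and $y$, and again exact systems are neighbor systems.

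**The boundary of a rectangle.** Let $\mathcal F$ be $\{0,1,2,3\}\times\{0,1,2\}$ with $(1,1)$ and $(2,1)$ removed. This set is $N_2$-exact. It is not a neighbor system for any $N$, as the pair $x=(1,0)$, $y=(3,1)$ shows. With $N_2$ and $w=(2,1)$, the Greedy Algorithm of [6] started at $(0,1)$ stops at $(1,2)$ and misses the optimum $(3,2)$.

**Thickened sets of centers.** Say that a nonempty subset $\mathcal F$ of a box $B$ *fills $B$ under $N$* if, for every $x\in\mathcal F$, the cone $T(x)$ contains each unit vector $e$ with $x+e\in B$. Then $B\subseteq x+T(x)$. It follows that $\mathcal F$ is $N$-exact, and that a maximizer of $w$ over $\mathcal F$ also maximizes $w$ over $B$. In particular, all corners of $B$ are feasible.

**Proposition 3.1.** *Let $C$ be a nonempty subset of a box $B$. Suppose that for each $c\in C$ and each unit vector $e$ with $c+e\in B$, there are $c'\in C$ and $b\in\{2,3\}$ with $\|c+be-c'\|\le1$. Then*

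$$\mathcal F=\{x\in B:\|x-c\|\le1\text{ for some }c\in C\}$$

*fills $B$ under $N_2$.*

*Proof.* At a vector of $C$, every unit step that stays in $B$ is feasible. So let $x=c+e\in\mathcal F\setminus C$, with $c\in C$, and take $c'$ and $b$ as in the hypothesis.

If $c+be\in B$, then $x+(b-1)e\in\mathcal F$. Otherwise $c'=c+(b-1)e$; since $x\notin C$, this forces $b=3$ and $x+e\in\mathcal F$. In both cases $e\in T(x)$. Also $-e\in T(x)$, because $c\in\mathcal F$.

Let $e'$ be a unit vector in another coordinate, with $x+e'\in B$. Then $x+e'-e=c+e'\in\mathcal F$. Hence $e'=(e'-e)+e\in T(x)$. □

**Thickening by parking functions.** The second construction allows the centers to be much farther apart. Fix an integer $p\ge2$, and let

$$\Delta=\{v\in\mathbf Z_{\ge0}^E:\ |\{i:v_i\ge t\}|\le p-t\ \text{ for }t=1,\dots,p\}.$$

These inequalities are a form of the condition defining parking functions [8]. The set $\Delta$ is closed under permuting components and under decreasing positive components. Its entries are at most $p-1$. For $v\in\Delta$ we have two further properties.

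- **(P1)** If $v+e_i\notin\Delta$ and $v_i<p-1$, then $v_j=v_i+1$ for some $j$.
- **(P2)** If $v_i=p-1$, then $v-(p-1)e_i+e_l\in\Delta$ for every $l$.

For (P1), the inequality for $t=v_i+1$ must be tight, while the inequality for $t+1$ permits fewer indices. For (P2), deleting the entry $p-1$ leaves slack in the inequalities for $t=1,\dots,p-1$, and leaves no entry equal to $p-1$.

Let $K$ be the set of integral vectors $v$ whose positive part $v^+$ and negative part $v^-$ both lie in $\Delta$.

**Proposition 3.2.** *Let $C$ be a nonempty subset of a box $B$. Suppose that for each $c\in C$ and each unit vector $e=\epsilon e_j$ with $c+e\in B$, the set $C$ contains a vector $c'$ of one of the forms*

*(i) $c'=c+be$ with $1\le b\le p$, or*

*(ii) $c'=c+pe-\epsilon e_l$ with $l\ne j$.*

*Then $\mathcal F=(C+K)\cap B$ fills $B$ under $N^\natural$.*

*Proof.* Write $x\in\mathcal F$ as $c+v$, with $c\in C$, $v\in K$ and $\|v\|$ minimum. By symmetry, it suffices to show that $x+e_i\in B$ implies $e_i\in T(x)$.

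We first show that $v_j>0$ implies $x+e_j\in B$. If not, apply the hypothesis to $c$ and $e_j$. Since $c'_j\le x_j<c_j+p$, the vector $c'$ has form (i) with $b\le v_j$. Then $x=c'+(v-be_j)$ contradicts minimality.

Now let $x+e_i\in B$. If $v+e_i\in K$, which includes the case $v_i<0$, then $x+e_i\in\mathcal F$. For the other cases we use downward induction on $v_i$.

Suppose $v_i=p-1$, and apply the hypothesis to $c$ and $e_i$. The vector $x+e_i-c'$ equals $v-(b-1)e_i$ in case (i), and $v-(p-1)e_i+e_l$ in case (ii). Both lie in $K$, the second by (P2). So $x+e_i\in\mathcal F$.

Suppose $0\le v_i<p-1$. By (P1), some $j$ has $v_j=v_i+1$. The vector $v+e_i-e_j$ is a permutation of $v$, and $x_j-1\ge c_j$, so $x+e_i-e_j\in\mathcal F$. Since $v_j>0$, we have $x+e_j\in B$, and induction gives $e_j\in T(x)$. Hence $e_i\in T(x)$. □

## § 4. The Lexicographic Algorithm

The rectangle shows that one pass through the directions is not enough. The following variant of Hartvigsen's Altered Greedy Algorithm may return to a direction. Let $\mathcal D_i$ be the set of directions whose first nonzero component is a $+1$ in position $i$. Note that $|\mathcal D_i|<2n$.

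**Lexicographic Algorithm**

**Input:** An $N^a$-exact system $\mathcal F$ of size at most $L$, a vector $x_0\in\mathcal F$, and $w\in\mathbf R^E$.

**Output:** A maximizer of $w$ over $\mathcal F$.

**Step 0:** Permute and reflect the coordinates so that $w_1\ge\dots\ge w_n\ge0$. Let $x=x_0$.

**Step 1:** For $i=1,\dots,n$, run phase $i$. For $b=1,\dots,L$ in turn, query $x+bd$ for all $d\in\mathcal D_i$. When a feasible vector is found, make it the new $x$ and return to $b=1$. The phase ends when all values of $b$ fail.

**Step 2:** Return $x$.

Step 0 preserves $N^a$-exactness and $N_k$-exactness. In the new coordinates, let $\mathcal F_i$ be the set of feasible vectors whose first $i$ components are lexicographically maximum, with $\mathcal F_0=\mathcal F$.

**Proposition 4.1.** *The algorithm makes at most $4n^2L$ queries. It returns the lexicographic maximum of $\mathcal F$, and this vector maximizes every $w$ with $w_1\ge\dots\ge w_n\ge0$. Moreover, if $\mathcal F$ is $N_k$-exact, then so is each $\mathcal F_i$.*

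*Proof.* Let $x,y\in\mathcal F_i$, and write $y-x$ as a positive combination of steps from $x$. On the first $i$ components, each step is lexicographically nonpositive and the combination is zero. Hence every step used is zero there, and leads to a vector of $\mathcal F_i$. This proves the last assertion.

It also shows that every $x\in\mathcal F_{i-1}\setminus\mathcal F_i$ has a neighbor in a direction of $\mathcal D_i$. By induction, phase $i$ ends in $\mathcal F_i$.

At the lexicographic maximum, every direction $d$ leading to a neighbor has first nonzero component $-1$. Therefore $wd\le0$, and exactness gives optimality.

A move that increases $x_i$ by $b$ costs at most $2nb$ queries. The last search of a phase costs at most $2nL$. So a phase costs at most $4nL$. □

## § 5. Characterizing the Difficulty of Exact Systems

Exactness for all linear objectives looks much stronger than uniqueness of the local optimum for one objective. Up to polynomial reductions, it is no more useful. Consider three promise problems in which all sets and functions are given by Boolean circuits.

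**(a)** Given an $N_2$-exact system, a feasible vector and an integral objective, find an optimum.

**(b)** Given $S:\{0,1\}^\ell\to\{0,1\}^\ell$ and $\phi:\{0,1\}^\ell\to\mathbf Z_{\ge0}$, find the fixed point of $S$. It is promised that there is exactly one, and that $\phi(S(v))>\phi(v)$ for every other $v$.

**(c)** Given $f:\{0,1\}^n\to\mathbf Z_{\ge0}$, find its maximizer. It is promised that exactly one vector cannot be strictly improved by changing one bit.

**Theorem 5.1.** *Problems (a), (b) and (c) are equivalent under polynomial-time reductions that preserve the promises.*

*Proof.* *From (c) to (a).* Let $z$ maximize $f$, and put $M=f(z)$. Define

$$C=\{3m+y:\ m\in\mathbf Z^n,\ y\in\{0,1\}^n,\ \|m\|_\infty\le f(y)\},\qquad B=z+\{-3M,\dots,3M\}^n.$$

Let $c=3m+y\in C$, and let $e$ be a unit vector. If $y\ne z$, then $\|c-z\|_\infty\le3M-2$. In this case some $y'$ adjacent to $y$ has $f(y')\ge f(y)+1$, and $3(m+e)+y'\in C$ is at distance 1 from $c+3e$. If $y=z$, then $c\in B$, and $c+e\in B$ implies $c+3e\in C$.

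Proposition 3.1 therefore gives an $N_2$-exact system $\mathcal F$ that contains $0$. The component sum is maximized only at $z+(3M,\dots,3M)$, which reveals $z$ modulo 3.

Membership can be decided without knowing $z$. Indeed, $x\in\mathcal F$ if and only if some $3m+y\in C$ is within distance 1 of $x$, where either $y$ is not a local maximum or $\|x-y\|_\infty\le3f(y)$.

*From (a) to (b).* Perform Step 0. Choose an integral affine function $\phi$ that is positive on $\mathcal F$ and orders it lexicographically. For $x\in\mathcal F$, let $S(x)$ be a lexicographically larger member of $N_2(\mathcal F,x)$, or $x$ if there is none. Give infeasible strings potential 0 and successor $x_0$. By exactness, the only fixed point is the lexicographic maximum, which is optimal by Proposition 4.1.

*From (b) to (c).* We use two registers that take turns, a standard device in reductions between local search problems (compare [7]). For $v_0,v_1\in\{0,1\}^\ell$ and $\beta\in\{0,1\}$, put

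$$f(v_0,v_1,\beta)=2\big[(\ell+1)\phi(v_\beta)+\ell-\|v_{1-\beta}-S(v_\beta)\|\big]+\beta .$$

If $v_{1-\beta}\ne S(v_\beta)$, correcting one bit of $v_{1-\beta}$ increases $f$. If $v_{1-\beta}=S(v_\beta)\ne v_\beta$, changing $\beta$ increases $f$. In the remaining case both registers hold the fixed point, and only $\beta=1$ gives a local maximum. □

**Remark.** The promise version of Unique End of Potential Line reduces to (b), by sending every string off the line to the start of the line. By the reductions of Fearnley, Gordon, Mehta and Savani [4], a polynomial algorithm for (a) would therefore solve simple stochastic games and P-matrix linear complementarity problems in polynomial time.

## § 6. Complexity of Optimization

We now show that the Lexicographic Algorithm is optimal up to a constant factor over an exponentially long range of sizes.

**Theorem 6.1.** *For $n\ge2$ and $1\le L\le2^{n/1000}$,*

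$$Q_{N_2}(n,L)=\Theta(n^2L),$$

*with absolute constants. The same holds for $N^a$, and for $N_k$ with any $k\ge2$.*

By Proposition 4.1, only the lower bound for $N_2$ remains. If $L$ is bounded by a constant, take $\mathcal F=\{0,d\}$ for a random nonnegative direction $d$. With $T$ queries, the optimum is found with probability at most $(T+1)/\binom{n+1}2$. So we may assume that $L$, and hence $n$, exceeds a suitable absolute constant.

**The random instance.** Let $M=\lfloor L/12\rfloor$. Each coordinate $i$ has $2M$ *gates* $(i,t)$, where $t=\pm1,\dots,\pm M$. They form two *rays*, according to the sign of $t$. Each gate $\alpha$ receives a uniformly random *label* $\omega(\alpha)\in E$.

A vector $m\in\mathbf Z^n$ *passes* the gate $(i,t)$ if $0<t\le m_i$ or $m_i\le t<0$. Let $s(m)\in\{0,1\}^n$ be the sum modulo 2 of $e_{\omega(\alpha)}$ over the gates $\alpha$ that $m$ passes.

Choose numbers $a_i^+$ and $a_i^-$ uniformly from $\{M+1,\dots,2M\}$. All random choices are independent. Put

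$$B=\prod_{i\in E}\{1-3a_i^-,\dots,3a_i^+\}.$$

For each $m$ with $-a_i^-\le m_i\le a_i^+$ for all $i$, let $c(m)$ be the vector of $B$ nearest to $3m+s(m)$. Let $C$ be the set of these centers, and define $\mathcal F$ as in Proposition 3.1.

Call $y$ *regular* if $y=3m+r$ with $r\in\{0,1\}^n$, and say that $y$ passes the gates that $m$ passes. For regular $y\in B$, define the *defect*

$$\operatorname{def}(y)=\|y-c(m)\|=|\{i: y_i\text{ is not a wall and }r_i\ne s_i(m)\}|.$$

Outside $B$, put $\operatorname{def}(y)=\infty$. A *defect query* at a regular vector returns $\min\{2,\operatorname{def}(y)\}$.

**Lemma 6.2.** *The set $\mathcal F$ is $N_2$-exact, contains $0$, and has size at most $L$. Its unique optimum is $x^*=(3a_1^+,\dots,3a_n^+)$, which has defect 0. Every membership query can be answered with at most two defect queries.*

*Proof.* Suppose $c(m)+e\in B$, where $e=\pm e_j$. Then $c(m+e)$ is defined. If neither center has its $j$th component on a wall, then $\|c(m)+3e-c(m+e)\|\le1$, because $s$ changes in at most one component. Otherwise $m$ and $m+e$ pass the same gates, and $c(m+e)-c(m)\in\{2e,3e\}$. So Proposition 3.1 applies, and the first two assertions follow.

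Two regular vectors at distance 1 have the same $m$. Hence a regular vector is feasible if and only if its defect is at most 1. Suppose $x_j$ is the only component of $x$ congruent to 2 modulo 3. Then $x$ is feasible if and only if $x+e_j$ or $x-e_j$ has defect 0; the residues of the walls ensure that $x\in B$ in that case. A vector with two such components is infeasible. □

Fix a deterministic algorithm $A$ that makes defect queries. We treat a regular output as a further query, after which $A$ queries $0$ forever. It suffices to show that, with probability at least $1/2$, none of its first $\Omega(n^2M)$ queries is $x^*$.

The reason is that a label costs about $n$ queries to identify. The proof must also handle queries that pass many gates at once, and queries that use known walls to conceal defects. We do this by simulating $A$ with an *observer* whose knowledge has a simple form.

**The observer.** Initially all labels and walls are *hidden*. The observer can *reveal* them. It can also *test* whether a hidden label equals a given element of $E$, or equals another hidden label. It maintains a set $W\subseteq E$ of *closed* coordinates, initially empty; the other coordinates are *open*. It obeys two rules.

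- **(R1)** After a positive test, the labels involved are revealed. A label is also revealed once it has taken part in $\lfloor n/4\rfloor$ tests.
- **(R2)** If an open coordinate $i$ has more than $M/2$ revealed labels on its gates, it is closed. This reveals its two walls, the labels of all its gates, and all labels anywhere that are equal to $i$.

Rule (R2) is applied, one coordinate at a time and for as long as possible, after each simulated query and after each of the rounds described below. The observer *gives up* as soon as $|W|$ reaches $H=\lfloor n/2^{12}\rfloor$. A gate is called hidden if its label is hidden. When no closing is due, each ray of an open coordinate has at least $M/2$ hidden gates.

Condition on the observer's knowledge at any time. The hidden walls are still uniform, independent of each other, and independent of the labels. The hidden labels are uniform subject to the negative tests and to avoiding $W$. These conditions exclude at most $n/4+H\le n/2$ values for any one label, given the others. Consequently:

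**(∗)** Given all other labels and all walls, a hidden label takes each value with probability at most $2/n$, and takes no value in $W$.

Put $D=14+2\lceil\log M\rceil$. Our assumptions give $D\le\lfloor n/256\rfloor$ and $D\le M/2$.

**Lemma 6.3.** *Suppose no closing is due, and let $y$ be a regular vector determined by the observer's knowledge. The conditional probability that $\operatorname{def}(y)\le1$ is $O(n^{-6})$ if $y$ passes at least 14 hidden gates. It is $O(n^{-6}/M)$ if $y$ passes at least $D$ hidden gates.*

*Proof.* Let $y=3m+r$ pass $u\ge14$ hidden gates, and put $g=\min\{u,\lfloor n/256\rfloor\}$. Select $g$ of these gates and condition on all other labels. Let $\xi$ be the sum modulo 2 of $e_{\omega(\alpha)}$ over the selected gates.

We count the label sequences that give a prescribed value of $\xi$. Its support must have at most $g$ elements. Call a position *new* if its label is outside this support and has not appeared earlier. Such a label occurs at least twice, so at most $g/2$ positions are new. Every other position has at most $2g$ possible labels. Hence there are at most $2^gn^{g/2}(2g)^{g/2}$ sequences. By (∗), each value of $\xi$ has probability at most $(32g/n)^{g/2}$.

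Let $Z$ be the set of open coordinates in which $y$ is on a wall. Given the walls, the event $\operatorname{def}(y)\le1$ determines $\xi$ outside $W\cup Z$, up to one component. Also, $\xi$ vanishes on $W$. So the event allows at most $(n+1)2^{|Z|}$ values of $\xi$.

Let $q$ be the number of open coordinates with $|m_i|>M$. Only these can belong to $Z$, and they do so independently, each with probability at most $1/M$. Each of them contributes a hidden gate passed by $y$, so $q\le\min\{u,n\}\le512g$. For large $M$,

$$\mathbf E\,2^{|Z|}\le(1+1/M)^q\le2^{g/2}.$$

Therefore

$$\Pr[\operatorname{def}(y)\le1]\le(n+1)(64g/n)^{g/2}.$$

The right side decreases in $g$ for $g\le n/256$. At $g=14$ it is $O(n^{-6})$. At $g=D$ we use $64D/n\le1/4$ to bound it by $(n+1)(64D/n)^7M^{-2}$. This is $O(n^{-6}/M)$, since $D^7=O(M)$. □

*Proof of Theorem 6.1.* The observer runs $J=\lfloor\eta M/D\rfloor$ rounds, where $\eta\in(0,1)$ is a small absolute constant fixed below. We take $M$ large enough that $J\ge1$.

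The observer keeps a list of *accepted* answers, initially empty. In each round it resumes $A$ from the end of this list and answers $n^2D$ further queries. It treats a query $y=3m+r$ as follows.

- If $y$ passes at least 14 hidden gates, the observer *guesses* the answer 2.
- Otherwise it computes the true answer with $O(1)$ tests.

To justify the second case, note that $|m_i|\le M$ for every open $i$, so the hidden walls are irrelevant. If $y\notin B$, the answer is 2. Otherwise let $U$ be the set of coordinates in which $y$ is not on a wall and $r$ differs from the contribution of the revealed gates to $s(m)$. If $|U|\ge15$, the answer is again 2. If $|U|\le14$, compare the at most 13 hidden labels passed by $y$ with each other and with the elements of $U$. These labels are open coordinates, in which $y$ is not on a wall, so the outcomes determine the defect.

At the end of the round, call a query of that round *checkable* if it now passes fewer than $D$ hidden gates. On each ray of each open coordinate, the observer reveals the labels of the $D$ hidden gates nearest the origin. A checkable query then passes no hidden gate. Since $D\le M/2$, it involves no hidden wall either, so its true answer is known.

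If all checkable queries were answered correctly, the answers of the round are accepted. Otherwise they are discarded. In both cases the observer keeps what it has learned. We bound the probabilities of three failures.

*First failure: an accepted answer is false.* The query was not checkable. So it passed at least $D$ hidden gates at the end of its round, and it was answered by a guess. Apply Lemma 6.3 just before the final revelations of that round. There are at most $Jn^2D\le n^2M$ queries in all, so this failure has probability $O(n^{-4})$.

*Second failure: more than half of the rounds are discarded.* A discarded round contains a wrong guess. Apply Lemma 6.3 at the time of each guess. A round is discarded with probability at most $n^2D\cdot O(n^{-6})=O(n^{-3})$. By Markov's inequality, this failure has probability $O(n^{-3})$.

*Third failure: the observer gives up.* Call a label *paid* if it is revealed by (R1) or by the final revelations of a round. There are $O(Jn^2D)$ tests, and by (∗) each is positive with probability at most $2/n$. The counting clause of (R1) reveals $O(JnD)$ labels, and the ends of the rounds reveal at most $2JnD$. So the expected number of paid labels is $O(\eta nM)$. Fix $\eta$ so small that, with probability at least $9/10$, fewer than $HM/4$ labels are paid.

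Next consider any set of $H$ coordinates and its $2HM$ gates. The probability that, for some such set, more than $HM/4$ of these gates have labels in the set is at most

$$2^n\cdot2^{2HM}\cdot(2^{-12})^{HM/4}=2^{n-HM}\le2^{-n}.$$

Suppose that no such set exists and that the observer gives up. Each of the $H$ closed coordinates had more than $M/2$ revealed labels just before it was closed. Each of these labels is paid or has its value in $W$. So more than $HM/4$ labels are paid. The third failure thus has probability at most $1/10+2^{-n}$.

With probability at least $1/2$, none of the failures occurs. The accepted list then gives the true answers to at least the first $Jn^2D/2=\Omega(n^2L)$ queries of $A$. None of these queries is $x^*$. Indeed, an open coordinate always exists, so $x^*$ always passes at least $M/2$ hidden gates, and it would have received the false answer 2. □

## § 7. Strengthening the Range of the Lower Bound

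At the price of a polynomial factor in $n$, we can both restrict the steps and lengthen the range of $L$.

**Theorem 7.1.** *For $n\ge4$ and $L\ge1$,*

$$Q_{N^\natural}(n,L)\ \ge\ \min\left\{\frac{L}{6n^3},\ \left(\frac{n}{1024\log n}\right)^{n}\right\}-2 .$$

*Proof.* Let $p=\lfloor n/\log n\rfloor\ge2$, $M=\lfloor L/(6np^2)\rfloor$ and $R=npM$. We may assume $M\ge1$.

*The instance.* For each coordinate $i$, divide the unit intervals of $[-R,R]$ into $2M$ consecutive *blocks* of $np$ intervals. On each side of 0, give the blocks the *levels* $1,\dots,M$, counting outward. For every block, choose an independent uniform vector $Y\in\{0,\dots,p-1\}^n$.

By a fixed rule, assign to the intervals $[t,t+1]$ of that block *drifts* $\sigma(i,t)\in\{0,e_1,\dots,e_n\}$ with sum $Y$. Intervals outside $[-R,R]$ have drift 0. Define $c:\mathbf Z^n\to\mathbf Z^n$ by

$$c(0)=0,\qquad c(m+e_i)-c(m)=pe_i-\sigma(i,m_i).$$

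This is a sum of $n$ functions of one variable, so it is well defined. It satisfies

$$\|c(m)-c(m')\|\ge(p-1)\|m-m'\|,\qquad \|c(m)-pm\|_\infty\le R. \tag{7.1}$$

Choose $a_i^\pm$ independently and uniformly from $\{2pR+1,\dots,3pR\}$, and let $B=\prod_i\{-a_i^-,\dots,a_i^+\}$. This box has size at most $L$. Let $\pi$ be the nearest-point projection onto $B$, and let $C=\pi(c(\mathbf Z^n))$.

We verify the hypothesis of Proposition 3.2 for a center $\bar c=\pi(c(m))$ with $\bar c+e_j\in B$. The case of $-e_j$ is symmetric.

By (7.1), if $c_j(m)$ is on or beyond a wall, then $|m_j|>R$, and both intervals adjacent to $m_j$ have drift 0. So we may increase $m_j$, without changing $\bar c$, until $c_j(m+e_j)>-a_j^-$. Put $c'=\pi(c(m+e_j))$.

If $\sigma(j,m_j)\in\{0,e_j\}$, then $c'=\bar c+be_j$ with $1\le b\le p$. If $\sigma(j,m_j)=e_l$ with $l\ne j$, then the $j$th components of both $c(m)$ and $c(m+e_j)$ lie strictly between the walls. In that case $c'$ is $\bar c+pe_j$ or $\bar c+pe_j-e_l$.

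Hence $\mathcal F=(C+K)\cap B$ is $N^\natural$-exact. It contains 0, and its unique optimum is the upper corner of $B$.

*The bound.* Consider a deterministic algorithm with $T\le M$ queries, counting its output as the last query. We release one level per query, as is usual in lower bounds for parallel optimization [9].

In an *ideal run*, the $t$th query $x^t$ is answered "yes" if and only if $x^t\in c(m)+K$ for some $m$ with $\|m\|_\infty\le npt$. Then $x^t$ depends only on the blocks of levels below $t$, and not on the walls.

An ideal "yes" is always true. Indeed, by (7.1), both $x^t$ and $c(m)$ then have all components of absolute value at most $pR+R+p-1\le2pR$. This also shows that such a query is not a corner. So the algorithm can succeed only if some ideal "no" is false. That can happen in two ways.

First, $x^t\in(\pi(c(m))+K)\cap B$ for some $m$ with $c(m)\notin B$. Then a component of $x^t$ is on a wall or at most $p-1$ inside it. This has probability at most $np/(pR)=1/(pM)$.

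Second, $x^t\in c(m)+K$ for some $m$ with $\|m\|_\infty>npt$. Then $m$ lies beyond one of the $2n$ blocks of level $t$. Fix that block, and condition on everything except its vector $Y$. Let $c^0$ be the map obtained by setting its drifts to zero. For $m$ beyond the block we have $c(m)=c^0(m)\mp Y$, where the sign depends only on the block.

For fixed $v\in K$, the equation $x^t=c(m)+v$ thus confines $c^0(m)$ to a fixed box with side lengths $p-1$. The map $c^0$ also satisfies (7.1), so any two such vectors $m$ are within distance $n$. There are therefore at most $2^n\binom{2n}n\le8^n$ of them, and each determines $Y$. The second event has probability at most

$$\rho=2n\,|K|\,(8/p)^n .$$

The success probability is at most $T/(pM)+T\rho\le1/2+T\rho$. Success with probability $2/3$ therefore requires $T>M$ or $T\ge1/(6\rho)$.

A vector of $\Delta$ has fewer than $p$ nonzero entries, so $|K|\le(np)^{2p}\le n^{4p}\le16^n$. Using $12n\le4^n$ and $p\ge n/(2\log n)$, we obtain

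$$\frac1{6\rho}\ge\frac{(p/128)^n}{12n}\ge\left(\frac n{1024\log n}\right)^n.$$

Finally, $M\ge L/(6n^3)-1$, and one of the $T$ queries was the output. □

**Remark.** Appending the component $-\sum_ix_i$ turns these instances into exact systems whose only steps are $e_i-e_j$, the steps used in [6] for matroid bases. The dimension grows by one, and the size by a factor of at most $n$.

## § 8. Very Large Systems

The second term in Theorem 7.1 is $n^{(1-o(1))n}$. We finish by showing that its exponent is correct.

**Theorem 8.1.** *There is an absolute constant $\Gamma$ such that a deterministic algorithm optimizes over $N_k$-exact systems of size at most $L$ with at most $(\Gamma kn)^n\log 2L$ queries.*

In the next two lemmas, $\mathcal F$ is $N_k$-exact and $P$ is its convex hull. The first lemma bounds the holes.

**Lemma 8.2.** *Every $y\in P$ is within $\ell_\infty$-distance $kn/2$ of $\mathcal F$.*

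*Proof.* Let $x\in\mathcal F$ be nearest to $y$ in the Euclidean norm, and put $r=y-x$. If $x+bd\in N_k(\mathcal F,x)$, then $rd\le b\|d\|/2\le k/2$.

Suppose $\|r\|_\infty>kn/2$. Among the numbers $0,|r_1|,\dots,|r_n|$ there are then two consecutive values $\alpha<\beta$ with $\beta-\alpha>k/2$. Let $w_i$ be the sign of $r_i$ if $|r_i|\ge\beta$, and 0 otherwise.

Since $wr>0$, exactness gives a neighbor in a direction $d$ with $wd>0$. One nonzero component of $d$ agrees with $w$. The other, if present, also agrees with $w$ or lies where $w$ vanishes. So $rd\ge\beta-\alpha>k/2$, a contradiction. □

The second lemma uses the standard uncrossing operations for bisubmodular functions (see [2]).

**Lemma 8.3.** *Let $x\in\mathcal F$, $i\in E$ and $\delta>0$. If $x+\delta d\notin P$ for every direction $d$ with $d_i=1$, then $y_i-x_i\le2^{n+1}\delta$ for all $y\in\mathcal F$.*

*Proof.* The function $h(w)=\max_{y\in\mathcal F}w(y-x)$ is nonnegative and sublinear. By Proposition 4.1, it is linear on the cone $w_1\ge\dots\ge w_n\ge0$, and on each image of this cone under permutations and reflections. These cones are generated by $\{0,\pm1\}$-vectors. Hence $P-x$ is described by the inequalities $\sigma z\le h(\sigma)$ for $\sigma\in\{0,\pm1\}^E$.

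For two such vectors, let $\sigma\sqcup\tau$ be the componentwise sign of $\sigma+\tau$, and let $\sigma\sqcap\tau=\sigma+\tau-\sigma\sqcup\tau$. The two results lie in a common cone of the above kind, so

$$h(\sigma\sqcup\tau)+h(\sigma\sqcap\tau)=h(\sigma+\tau)\le h(\sigma)+h(\tau).$$

For each direction $d$ with $d_i=1$, an inequality violated by $\delta d$ gives a vector $\tau^d$ with $\tau^dd\ge1$ and $h(\tau^d)<2\delta$. Start with $\sigma=\tau^{e_i}$, so that $\sigma_i=1$.

While $\sigma_j\ne0$ for some $j\ne i$, let $\tau=\tau^d$ for $d=e_i-\sigma_je_j$. If $\tau_i=1$, then $\tau_j\ne\sigma_j$, and we replace $\sigma$ by $\sigma\sqcap\tau$. Otherwise $\tau_i=0$ and $\tau_j=-\sigma_j$, and we replace $\sigma$ by $\sigma\sqcap(\sigma\sqcup\tau)$.

Each replacement keeps $\sigma_i=1$, shrinks the support, and at most doubles $h(\sigma)+2\delta$. After at most $n-1$ replacements we reach $\sigma=e_i$, with $h(e_i)\le2^{n-1}\cdot4\delta$. □

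*Proof of Theorem 8.1.* We accelerate phase $i$ of the Lexicographic Algorithm. It works in $\mathcal F_{i-1}$, which is $N_k$-exact. Membership in $\mathcal F_{i-1}$ takes one query, since the first $i-1$ components are known.

For $\delta=2^tkn$, with $t=\lceil\log L\rceil,\dots,0$, do the following. For every direction $d$ with $d_i=1$, query all integral vectors within $\ell_\infty$-distance $kn/2$ of $x+\delta d$. If one of them lies in $\mathcal F_{i-1}$, move to it and repeat. Otherwise go to the next $\delta$.

Each search takes at most $2n(kn+1)^n$ queries, and each move increases $x_i$ by at least $\delta/2$. After a failed search, Lemmas 8.2 and 8.3 show that $x_i$ is within $2^{n+1}\delta$ of its maximum over $\mathcal F_{i-1}$. So there are at most $2^{n+3}$ moves for each $\delta$.

After the last value of $\delta$, the remaining gap is at most $2^{n+1}kn$. The original phase $i$, restricted to $b\le k$, closes it with $O(2^nkn^2)$ queries. Summing over all values of $\delta$ and all phases gives the bound. □

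Fix $\varepsilon>0$ and $k\ge2$, and let $n$ be large. For $L\le n^{(1-\varepsilon)n}$, both $Q_{N^\natural}(n,L)$ and $Q_{N_k}(n,L)$ lie between $L/(6n^3)-2$ and $4n^2L$. For $L\ge n^{(1+\varepsilon)n}$, both are at most $L^{1-\varepsilon'}$, for some $\varepsilon'>0$ depending on $\varepsilon$. We have not determined the exact power of $n$ for $N^\natural$, or for $N_k$ when $L>2^{n/1000}$.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11 (1983), 403–413.

[2] K. Ando and S. Fujishige. On structures of bisubmodular polyhedra. *Math. Prog.* 74 (1996), 293–317.

[3] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Disc. Math.* 8 (1995), 17–32.

[4] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *J. Comput. System Sci.* 114 (2020), 1–35. arXiv:1811.03841.

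[5] M. Grötschel and L. Lovász. Combinatorial optimization. In *Handbook of Combinatorics*, Vol. 2. Elsevier (1995).

[6] D. Hartvigsen. Neighbor systems and the greedy algorithm (extended abstract). *RIMS Kôkyûroku Bessatsu* B23 (2010), 63–79.

[7] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *J. Comput. System Sci.* 37 (1988), 79–100.

[8] A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM J. Appl. Math.* 14 (1966), 1266–1274.

[9] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10 (1994), 451–463.

[10] J. B. Orlin, A. P. Punnen, and A. S. Schulz. Integer programming: optimization and evaluation are equivalent. In *Proc. WADS 2009*, 519–529.

[11] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity.* Prentice-Hall (1982).

[12] A. S. Schulz and R. Weismantel. The complexity of generic primal algorithms for solving general integer programs. *Math. Oper. Res.* 27 (2002), 681–692.

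[13] A. S. Schulz, R. Weismantel, and G. M. Ziegler. 0/1-integer programming: optimization and augmentation are equivalent. In *Proc. ESA 1995*, 473–483.

[14] A. Shioura. Neighbor systems, jump systems, and bisubmodular polyhedra. *SIAM J. Disc. Math.* 26 (2012), 114–144.

[15] A. Shioura and K. Tanaka. Polynomial-time algorithms for linear and convex optimization on jump systems. *SIAM J. Disc. Math.* 21 (2007), 504–522.

[16] S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215 (2026).
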